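# Breakdown Points for All Linear Aspects at Once

Claude

*Autonomous unpublished manuscript*

**Abstract** In a linear model with fixed design, every linear aspect has its own highest possible breakdown point. It is known to be attained by a least trimmed squares estimator tuned to that aspect. It is shown here that a single equivariant estimator of the regression parameter attains all these bounds at once, for every design and every sample. This cannot be achieved by minimizing a monotone function of the ordered residuals: the largest fraction of the bounds which such estimators can guarantee at all designs is exactly 2/5. Simultaneous optimality has a price, namely that many good observations may receive large residuals. The exact trade-off between the breakdown points and this swamping is determined.

## 1 Introduction

The finite sample breakdown point of Donoho and Huber (1983) is the smallest fraction of outliers which can make an estimator unbounded. In a planned experiment one such number is often too crude, since some contrasts rest on many observations and others on few. Müller (1995) therefore derived a separate upper bound for each linear aspect of the parameter and showed that least trimmed squares estimators attain it. Müller (2013) extended both results to multivariate regression, using the transformation groups of Davies and Gather (2005). However, the amount of trimming depends on the aspect, so that the optimal estimates of different aspects come from different fits.

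In the Gauss–Markov theory one fit is best for all linear aspects. Here we ask whether the same is true for the breakdown point: *is there one estimator $\widehat B$ such that $L\widehat B$ has the highest possible breakdown point for every matrix $L$?* Estimating each coordinate optimally is not enough, because an aspect can be better protected than the coordinates from which it is formed. Three answers are obtained.

- Such an estimator exists. It is given by an explicit formula which links the least trimmed squares fits of all trimming levels.
- It cannot in general be obtained by minimizing a monotone function of the ordered residuals, as trimmed estimators, S-estimators and M-estimators with fixed scale do. The best guarantee in this class is two fifths of every bound.
- If $M$ outliers may give unbounded residuals to at most $wM$ good observations, then the fraction $2/(1+q)$ of all bounds, $1<q\le2$, can be guaranteed at every design if and only if $w\ge q^2/(q-1)$.

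Earlier optimality results in robust regression concern one given aspect or the whole parameter. For example, Mizera and Müller (1999) showed that the Cauchy M-estimator is optimal for the whole parameter. The closest results on several aspects assume that the good observations are free of noise. Then minimizing the number of nonzero residuals protects every aspect as far as possible. This is the idea of unequal error protection in coding theory, see Masnick and Wolf (1967) and Dunning and Robbins (1978), and Halder et al. (2025) treat real measurements in this setting. The obstructions found here arise from noise and outliers of many different magnitudes. The constant $4=\min q^2/(q-1)$ is that of the online bidding problem. We borrow from Chrobak et al. (2008) the idea of reducing a problem with an unknown size parameter to online bidding.

Section 2 contains the definitions. Upper bounds are derived in Section 3 for estimators with limited swamping and in Section 4 for estimators which minimize a criterion. Section 5 presents estimators attaining all bounds, and their analysis needs only Section 2. Section 6 treats a straight line, where the known estimators already fail.

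## 2 Definitions of Breakdown and Swamping Factors

Consider the model $y_n^\top=x_n^\top B+e_n^\top$, $n=1,\dots,N$, with unknown $B\in\mathbb R^{r\times p}$, sample $Y=(y_1,\dots,y_N)^\top\in\mathbb R^{N\times p}$ and design $X=(x_1,\dots,x_N)^\top$ of rank $r$. As in Müller (1995), the design is fixed and only responses are contaminated. Let $\mathcal Y_M(Y)$ be the set of samples differing from $Y$ in at most $M$ rows. Matrices carry the Frobenius norm. The breakdown point of an estimator $\widehat B$ for the linear aspect $LB$, $L\neq0$, is

$$\varepsilon^*(L\widehat B,Y):=\frac1N\min\Big\{M;\ \sup_{\overline Y\in\mathcal Y_M(Y)}\|L\widehat B(\overline Y)\|=\infty\Big\}.$$

Set

$$d_L:=\min\big\{\operatorname{card}\{n;\ x_n^\top\beta\ne0\};\ \beta\in\mathbb R^r,\ L\beta\neq0\big\},$$

so that $N-d_L$ is Müller's nonidentifiability parameter. An estimator is translation equivariant if $\widehat B(Y+XB)=\widehat B(Y)+B$ for all $Y$ and $B$. By Müller (1995) and Müller (2013, Theorems 1 and 2 and the subsequent remark), every such estimator satisfies

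$$\varepsilon^*(L\widehat B,Y)\le\frac1N\left\lfloor\frac{d_L+1}2\right\rfloor\quad\text{for all }L\text{ and }Y.\tag{1}$$

**Definition 1.** $\widehat B$ has *breakdown factor* $c$ if $\varepsilon^*(L\widehat B,Y)\ge d_L/(cN)$ for all $L$ and $Y$. Equivalently, $L\widehat B$ is bounded on $\mathcal Y_M(Y)$ whenever $cM<d_L$.

For a translation equivariant estimator, factor 2 means that equality holds throughout (1). Factor $c$ guarantees, up to rounding, the fraction $2/c$ of every bound.

A robust fit is also used to detect outliers by their residuals. Good observations which are flagged because of the outliers are called swamped, see Davies and Gather (1993).

**Definition 2.** $\widehat B$ has *swamping factor* $w$ if for all $Y$ and $M\ge1$ there is a constant $C$ such that

$$\operatorname{card}\{n;\ \overline y_n=y_n,\ \|y_n-\widehat B(\overline Y)^\top x_n\|>C\}\le wM\quad\text{for all }\overline Y\in\mathcal Y_M(Y).$$

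For $I\subset\{1,\dots,N\}$, let $X_I$ and $Y_I$ consist of the rows in $I$. Let $P_I=X_I^+X_I$ be the orthogonal projection onto the span of $\{x_n;\ n\in I\}$, with $P_\emptyset=0$, and let $Q_I$ be the complementary projection.

**Lemma 1.** *There is a constant $\kappa$, depending only on $X$, such that for all $I$:*

*(a) $\|P_IB\|\le\kappa\|X_IB\|$ for all $B$;*

*(b) $x_n^\top Q_I=0$ for $n\in I$;*

*(c) $LQ_I=0$ if $N-\operatorname{card}I<d_L$.*

*Proof.* For (a) take $\kappa=\max_I\|X_I^+\|$. Part (b) is clear. By (b), each column $\beta$ of $Q_I$ has $x_n^\top\beta\ne0$ for at most $N-\operatorname{card}I$ indices, which gives (c). □

**Lemma 2.** *Swamping factor $w$ implies breakdown factor $1+w$.*

*Proof.* Let $(1+w)M<d_L$ and $\overline Y\in\mathcal Y_M(Y)$. Let $I$ be the set of unchanged observations with residual norm at most $C$. Then $N-\operatorname{card}I<d_L$, so that $L\widehat B=LP_I\widehat B$. Moreover, $\|P_I\widehat B\|\le\kappa(\|Y\|+C\sqrt N)$. □

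## 3 An Upper Bound under Limited Swamping

In this section and the next, $p=1$. For $q\ge1$ define

$$w^*(q):=\inf_{1<\psi\le q}\frac{\psi^2}{\psi-1}=\begin{cases}\infty,&q=1,\\ q^2/(q-1),&1<q\le2,\\4,&q\ge2.\end{cases}$$

The next lemma is a version, with a cap $q$ on the bids, of the lower bound 4 for online bidding, see Chrobak et al. (2008).

**Lemma 3.** *Let $q\ge1$ and $0<w<w^*(q)$. There are positive integers $a_1<\dots<a_k$ with the following property. For all integers $0=b_0<b_1<\dots<b_m=k$ there is $i\in\{1,\dots,m\}$ such that, with $j=b_{i-1}+1$,*

$$a_{b_i}>qa_j\qquad\text{or}\qquad a_{b_1}+\dots+a_{b_i}>wa_j.$$

*Proof.* Choose an integer $J$ such that $\gamma=1+1/J$ satisfies $\gamma w<w^*(\gamma q)$, and set $a_j=J+j$. Assume that both inequalities fail for all $i$. Write $z_i=a_{b_i}$, $\phi_i=(z_1+\dots+z_i)/z_i$ and $\psi_i=z_{i+1}/z_i$. Since $a_{b_i+1}\le\gamma z_i$, the pairs $(\phi_i,\psi_i)$, $1\le i<m$, lie in the compact set

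$$\{(\phi,\psi);\ \phi\ge1,\ 1\le\psi\le\gamma q,\ \phi+\psi\le\gamma w\}.$$

On this set $1+\phi/\psi>\phi$. Otherwise $\psi>1$ and $\phi\ge\psi/(\psi-1)$, so that $\phi+\psi\ge\psi^2/(\psi-1)>\gamma w$. Hence

$$\phi_{i+1}=1+\phi_i/\psi_i\ge\phi_i+\delta$$

for some $\delta>0$ independent of $k$. Thus $m\le2+\gamma w/\delta$. Since $J+k=z_m\le(\gamma q)^m(J+1)$, this is impossible for large $k$. □

The designs will be built from polynomial regressions. Let $\mathcal P_b$ be the space of real polynomials in $\xi$ of degree less than $b$, and let $\|f\|$ be the largest absolute coefficient of $f$. The maximum of $|f|$ over any $b$ points is a norm on $\mathcal P_b$. Hence for every finite $\Xi\subset\mathbb R$ there is $\eta>0$ such that each $f\in\mathcal P_b$ satisfies

$$|f(\xi)|\ge\eta\|f\|\quad\text{for all but at most }b-1\text{ points }\xi\in\Xi.\tag{2}$$

For real numbers $t_1,\dots,t_k$ we write

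$$\sigma=\sum_{i=1}^kt_i\xi^{i-1},\qquad\sigma_j=\sum_{i=1}^jt_i\xi^{i-1}.$$

Note that $\sigma-\sigma_j$ depends only on $t_{j+1},\dots,t_k$.

**Theorem 1.** *If $q\ge1$ and $0<w<w^*(q)$, then there is a design at which no translation equivariant estimator has both breakdown factor $1+q$ and swamping factor $w$.*

*Proof.* Take $a_1,\dots,a_k$ from Lemma 3. Let $K\ge k$ be an integer so large that the finitely many strict inequalities (3) and (4) below hold.

For each *level* $b=1,\dots,k$, the design has two groups $\alpha=(b,1)$ and $\alpha=(b,2)$ with $Ka_b$ observations each. In group $\alpha$, a polynomial $u_\alpha\in\mathcal P_b$ is observed at $\xi=1,\dots,Ka_b$. The parameter space consists of the families $(u_\alpha)$ with $\sum u_\alpha=0$.

Assume that an estimator with both factors exists. Any two samples given by families with sum $\sigma$ differ by an element of the column space of $X$. By equivariance they all have the same residual vector. It is given by a family $(\widetilde u_\alpha)$ with sum $\sigma$.

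Let $y^j$ be the sample given by $\sigma-\sigma_j$ in group $(k,1)$ and by zero elsewhere. Adding $\sigma_j$ in group $(j,1)$ or in group $(j,2)$ gives two samples $\overline y^{j,1},\overline y^{j,2}\in\mathcal Y_{Ka_j}(y^j)$. Both have the residuals $(\widetilde u_\alpha)$.

Let $\alpha$ be a group of level $b$ with $a_b>qa_j$, and let $L$ be the coefficient of $\xi^{j-1}$ in $u_\alpha$. If this coefficient of a parameter is nonzero, then it is also nonzero in another group, whose level is at least $j$. Therefore

$$d_L\ge K(a_b+a_j)-2k>(1+q)Ka_j.\tag{3}$$

Since $b>j$, the corresponding coefficient of $\overline y^{j,1}$ is zero. Hence the coefficient of $\xi^{j-1}$ in $\widetilde u_\alpha$ is bounded by a constant $C_j$ depending only on $t_{j+1},\dots,t_k$. Take $C_j$ common to all such groups and larger than the constant of Definition 2 for $y^j$ and $M=Ka_j$.

Now choose $t_k,t_{k-1},\dots,t_1$ in this order. The coefficients of $\xi^{j-1}$ in the $2k$ polynomials $\widetilde u_\alpha$ add up to $t_j$. If $t_j\ge4kC_j$, some group $\alpha(j)$ of a level $b(j)\ge j$ with $a_{b(j)}\le qa_j$ therefore satisfies $\|\widetilde u_{\alpha(j)}\|\ge t_j/(4k)$. By (2), we can take $t_j$ so large that all but at most $k$ absolute residuals in this group exceed $\max\{C_j,\dots,C_k\}$, whatever $t_1,\dots,t_{j-1}$ are.

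Set $b_0=0$ and $b_i=b(b_{i-1}+1)$ until $k$ is reached. The first alternative of Lemma 3 never occurs, so the second holds for some $i$ and $j=b_{i-1}+1$. The groups $\alpha(b_0+1),\dots,\alpha(b_{i-1}+1)$ have different levels. Thus one group $(j,\iota)$ is not among them. In $\overline y^{j,\iota}$, at least

$$K(a_{b_1}+\dots+a_{b_i})-k^2>wKa_j\tag{4}$$

unchanged observations then have absolute residuals exceeding $C_j$. This is a contradiction. □

By Lemma 2 and the case $q=4$, no swamping factor below 4 can be guaranteed for translation equivariant estimators, even without any demand on the breakdown points.

## 4 An Upper Bound for Minimum Criterion Estimators

Let $e_{[1]}\ge\dots\ge e_{[N]}$ be the ordered norms of the residuals $y_n-B^\top x_n$.

**Definition 3.** $\widehat B$ is a *minimum criterion estimator* if it minimizes $s(e_{[1]},\dots,e_{[N]})$, where $s$ is lower semicontinuous and nondecreasing in each argument. The function $s$ may depend on the design. Among several minimizers, one with the smallest residual sum of squares is taken.

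The following bound holds all the more under the usual convention that breakdown occurs as soon as some minimizer breaks down. It does not cover criteria which depend on a preliminary fit, as for MM-estimators.

**Theorem 2.** *For every $c<5$ there is a design at which no minimum criterion estimator has breakdown factor $c$.*

*Proof.* We construct finitely many designs and place them side by side. In each of them, factor $c$ forces a fit which is beaten by a fit in one of these designs.

*Step 1: Ladders.* We may assume $c\ge2$. Take $a_1,\dots,a_k$ from Lemma 3 with $q=4$ and $w=c-1$, so that its first alternative implies the second. Set

$$\ell_1=5a_k,\quad\ell_0=\ell_1+k,\quad D=2^{\ell_0}(\ell_0+1)k,\quad E=(\ell_0+1)(D+1).$$

Let $K>D$ be an integer, to be fixed in Step 2. A *ladder* consists of

- a length $\ell\le\ell_0$,
- levels $b_1,\dots,b_\ell\in\{1,\dots,k\}$ with maximum $k$, not necessarily increasing,
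- signs $\theta_{hin}\in\{-1,1\}$ for $1\le i\le h\le\ell$ and $1\le n\le Ka_{b_i}$.

There are finitely many ladders. Apply Lemma 3 to the successive record values of $b_1,\dots,b_\ell$. It provides an index $j$ such that the first position $i^*$ with $b_{i^*}\ge j$ satisfies

$$a_{b_1}+\dots+a_{b_{i^*}}>(c-1)a_j.\tag{5}$$

Fix one such $j$ for each sequence of levels. The ladder has groups $i=1,\dots,\ell$ with $Ka_{b_i}$ observations. It has an additional group $0$ of level $b_0=j$ with $M=Ka_j+E$ observations.

For $u=(u_0,\dots,u_\ell)$ with $u_i\in\mathcal P_{b_i}$, define for the $n$th observation of each group

$$v_{0n}(u)=u_0(n+1),\qquad v_{in}(u)=\sum_{h=i}^{\ell}\theta_{hin}(n+1)^{hk}u_h(n+1)\quad(i\ge1).$$

Set $\mu_0=\|u_0\|$, and $\mu_i=\max_{h\ge i}\|u_h\|$ for $i\ge1$. There is $A\ge1$, common to all ladders, such that for all $u$ and $i$

$$|v_{in}|\le A\mu_i\ \text{ for all }n,\qquad|v_{in}|\ge\mu_i/A\ \text{ for all but at most }D\text{ values of }n.\tag{6}$$

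The first part is clear. The second follows from (2), because each of the at most $2^{\ell_0}$ polynomials $\sum_{h\ge i}\pm\,\xi^{hk}u_h$ has norm $\mu_i$ and degree less than $(\ell_0+1)k$. Observations satisfying the second inequality are called *regular* for $u$. Finally set

$$\Gamma=2A^3(\ell_0+1),\qquad\omega=\Gamma^{-\ell_0-2},\qquad e_{0n}(u)=v_{0n}(u),\qquad e_{in}(u)=\omega^nv_{in}(u)\quad(i\ge1).$$

*Step 2: The design.* The design of a ladder is the linear map $u\mapsto e(u)$ on the parameter space $\{u;\ \sum u_i=0\}$. It is injective by (6). Let $X$ be block diagonal with one block for each ladder.

Two aspects of a block are needed. Let $L_0$ be the coefficient of $\xi^{j-1}$ in $u_0$. If it is nonzero, then $u_h\ne0$ for some $h\ge i^*$, so that $\mu_0,\dots,\mu_{i^*}>0$. If $\ell\ge\ell_1$, let $L_1$ be the aspect $(u_h)_{h\ge\ell_1}$. If it is nonzero, then $\mu_1,\dots,\mu_{\ell_1}>0$. Hence (6) gives

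$$d_{L_0}\ge K(a_j+a_{b_1}+\dots+a_{b_{i^*}})-(\ell_0+1)D,\qquad d_{L_1}\ge5a_k(K-D).$$

By (5) and $c<5$, we can fix $K$ so that both numbers exceed $cM$ for all ladders.

*Step 3: The samples.* Assume that a minimum criterion estimator has breakdown factor $c$ at $X$. For each ladder, let $h\ge1$ be the first position with $b_h=k$. Let $y$ vanish outside the block of this ladder and equal $e(u)$ inside, where $u_h=\sigma-\sigma_j$ and all other $u_i$ are zero. Replacing $u_0$ by $\sigma_j$ gives $\overline y\in\mathcal Y_M(y)$.

At $\overline y$ the estimator has zero residuals in all other blocks. Otherwise, setting their parameters to zero would reduce the sum of squares without increasing $s$. Inside the block, the possible residual vectors are exactly the $e(u)$ with $\sum u_i=\sigma$. From now on, $u$ denotes the family chosen by the estimator.

By Step 2, the coefficient of $\xi^{j-1}$ in $u_0$ differs from $t_j$ by at most $C_j$, and $\|u_i\|\le C_j$ for $i\ge\ell_1$. Here $C_j$ depends only on $t_{j+1},\dots,t_k$ and is common to all ladders with index $j$. Choose successively $t_k,\dots,t_1$ with $t_j>2C_j$. Then for every ladder

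$$\mu_0>0\qquad\text{and}\qquad\mu_i\le\mu_0\ \text{ for }\ell_1\le i\le\ell.\tag{7}$$

Fix a ladder whose fit has the smallest value of $s$ and, among these, the smallest sum of squares. It suffices to find a ladder and a family $u'$ with sum $\sigma$ whose ordered absolute residuals are nowhere larger and somewhere smaller than those of $u$. The estimator's fit in that ladder would be at least as good as $u'$, contradicting our choice.

*Step 4: A new ladder.* One of the intervals $(\Gamma^\nu\mu_0,\Gamma^{\nu+1}\mu_0]$, $\nu=0,\dots,\ell$, contains none of $\mu_1\ge\dots\ge\mu_\ell$. Call it $(\tau,\Gamma\tau]$, and let $g$ be the number of $i\ge1$ with $\mu_i>\tau$. Then $g<\ell_1$ by (7). The groups $1,2,\dots$ of the new ladder are, in this order:

1. the groups $1,\dots,g$, with the old signs $\theta_{hin}$ for $h\le g$;
2. a new group $g+1$ of level $j$, with signs satisfying $\theta'_{g+1,i,n}\,v_{in}(u)\le0$ for $1\le i\le g$;
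3. a copy of each old group $h>g$ whose level exceeds all of $b_{g+1},\dots,b_{h-1}$.

All remaining signs are $+1$. The length is at most $g+1+k\le\ell_0$, and the maximal level is $k$. So this is a ladder.

Set $\rho=A(\ell_0+1)\tau$ if $g\ge1$, and $\rho=0$ otherwise. Define $u'_0=0$ and $u'_{g+1}=u_0+\rho$. Keep $u_1,\dots,u_g$, except that the constant $\rho$ is subtracted from $u_g$ if $g\ge1$. Give each monomial of $\sum_{h>g}u_h$ to the first copy whose level admits it. Then $\sum u_i'=\sigma$. Primes will denote the quantities belonging to $u'$.

A monomial given to the copy of group $h$ does not occur in $u_{g+1},\dots,u_{h-1}$. If this copy has position $i$, we therefore have

$$\mu'_i\le\ell_0\mu_h\le\ell_0\tau.\tag{8}$$

Also $\mu'_{g+1}\le2A(\ell_0+1)\tau$. By (6), $|v'_{in}|\le\Gamma\tau$ for all $i>g$.

For $1\le i\le g$ we have

$$v'_{in}-v_{in}=\rho\left[\theta'_{g+1,i,n}(n+1)^{(g+1)k}-\theta_{gin}(n+1)^{gk}\right]+R_{in}.$$

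Here $R_{in}$ is the contribution of $u_0$ at position $g+1$ and of the copies, minus that of the old groups $h>g$. By (6) and (8), $|R_{in}|\le A\ell_0\tau+A\tau=\rho$. The first term has the sign $\theta'_{g+1,i,n}$. Its modulus is at least $\rho$, and it is at most $A\rho$ by (6).

Thus $v'_{in}-v_{in}$ never has the same strict sign as $v_{in}$, and its modulus is at most $2A\rho=\Gamma\tau/A$. It follows that

$$|v'_{in}|\le\max\{|v_{in}|,\ \Gamma\tau/A\}\qquad(1\le i\le g).$$

Regular observations in these groups have $|v_{in}|\ge\mu_i/A>\Gamma\tau/A$. So at most $D$ absolute residuals increase in each of these groups, and they satisfy $|v'_{in}|\le\Gamma\tau$.

*Step 5: Comparison of the residuals.* We match each nonzero entry of $e'$ with its own entry of $e$ of at least the same modulus.

- Entries of the groups $1,\dots,g$ whose modulus does not increase are matched with themselves.
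- In the copy of group $h$, entry number $m+D+1$, $m\ge1$, is matched with the $m$th regular entry of the old group $h$. The latter has number at most $m+D$. By (6) and (8), the required inequality follows from $\omega^{m+D+1}A\ell_0\mu_h\le\omega^{m+D}\mu_h/A$.
- At most $Ka_j+\ell_0(D+1)<M-D$ nonzero entries remain. Each has modulus at most $\omega\Gamma\tau\le\mu_0/\Gamma<\mu_0/A$. They are matched with regular entries of the old group $0$.

At least one regular entry of the old group $0$ stays unmatched, and it is nonzero by (7). Hence $u'$ has the property required in Step 3. □

The designs of Theorems 1 and 2 are large. They show which constants can be guaranteed in general, while a particular design may allow better ones.

## 5 Lower Bounds for Two Types of Estimators

### 5.1 Chained least trimmed squares estimators

Fix $q\ge1$ and define trimming numbers $0=M_0<M_1<\dots<M_k=N$ as follows. For $q=1$ set $M_i=i$. For $q>1$ let $M_1,\dots,M_k$ be the different values of $\min\{\lfloor q^\nu\rfloor,N\}$, $\nu=0,1,2,\dots$.

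Let $I_i$ be a set of $N-M_i$ observations whose least squares fit has the smallest residual sum of squares. Ties are broken by a fixed order of the sets. Then $\widehat B_i=X_{I_i}^+Y_{I_i}$ is a least trimmed squares estimator in the sense of Rousseeuw (1984). In particular, $\widehat B_0$ is the least squares estimator and $\widehat B_k=0$.

**Definition 4.** The *chained least trimmed squares estimator* is

$$\widehat B^{(q)}:=\widehat B_0+\sum_{i=1}^kP_{J_i}(\widehat B_i-\widehat B_{i-1}),\qquad J_i:=I_{i-1}\cap I_i.$$

Thus each step to a higher trimming level is accepted only in the directions which are identifiable from the observations retained by both fits.

**Theorem 3.** *The estimator $\widehat B^{(q)}$ satisfies $\widehat B^{(q)}(YU+XB)=\widehat B^{(q)}(Y)U+B$ for all $B$ and all nonzero multiples $U$ of orthogonal matrices. It has breakdown factor $1+q$. If $q>1$, it has swamping factor $q^2/(q-1)$.*

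*Proof.* The transformation leaves the sets $I_i$ unchanged and maps $\widehat B_i$ to $\widehat B_iU+P_{I_i}B$. Equivariance follows because $P_{I_0}$ is the identity and $P_{J_i}P_{I_i}=P_{J_i}=P_{J_i}P_{I_{i-1}}$.

Let $1\le M\le N$, and let $j$ be the smallest index with $M_j\ge M$. The smallest power $q^\nu\ge M$, $\nu\ge0$, is at most $qM$ if $q>1$. Hence

$$M_{j-1}<M,\qquad M_j\le qM,\qquad\text{and for }q>1\quad M_1+\dots+M_j\le\frac{q^2}{q-1}M.\tag{9}$$

Evaluate all estimators at $\overline Y\in\mathcal Y_M(Y)$, and let $J_0$ be the set of unchanged observations in $I_j$. Telescoping the first $j$ increments gives

$$\widehat B^{(q)}=R+Q_{J_0}\widehat B_j-\sum_{i=1}^jQ_{J_i}(\widehat B_i-\widehat B_{i-1}),\qquad R:=P_{J_0}\widehat B_j+\sum_{i>j}P_{J_i}(\widehat B_i-\widehat B_{i-1}).\tag{10}$$

For $i\ge j$ there are at least $N-M_i$ unchanged observations. Comparison with the fit $B=0$ yields $\|\overline Y_{I_i}-X_{I_i}\widehat B_i\|\le\|Y\|$. Therefore

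$$\|X_{J_0}\widehat B_j\|\le2\|Y\|\qquad\text{and}\qquad\|X_{J_i}(\widehat B_i-\widehat B_{i-1})\|\le2\|Y\|\quad\text{for }i>j.$$

Lemma 1(a) gives $\|R\|\le2\kappa N\|Y\|$.

By (9), each of $J_0,\dots,J_j$ omits at most $M+M_j\le(1+q)M$ observations. If $(1+q)M<d_L$, then (10) and Lemma 1(c) give $L\widehat B^{(q)}=LR$, which is bounded.

Finally, an unchanged observation in $I_1\cap\dots\cap I_j$ lies in all of $J_0,\dots,J_j$. By Lemma 1(b), its residual is $y_n-R^\top x_n$, which is bounded. The number of other unchanged observations is at most $M_1+\dots+M_j$, and (9) applies. □

By equivariance, the proof also gives an error bound proportional to the noise of the good data:

$$\|L\widehat B^{(q)}(\overline Y)-LB\|\le2\kappa N\,\|L\|\,\|Y-XB\|$$

for all $B$ and all $\overline Y\in\mathcal Y_M(Y)$ with $(1+q)M<d_L$. The estimator uses neither $L$, nor $M$, nor the size of the noise.

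### 5.2 The dyadic Cauchy estimator

Set $e_{[n]}=0$ for $n>N$. A *dyadic Cauchy estimator* is any minimizer of

$$s=\sum_{i\ge0}\log\big(1+e_{[2^i]}^2\big).$$

This is the Cauchy criterion restricted to the residuals of ranks $1,2,4,8,\dots$, counted from the largest. It is continuous and tends to infinity with $\|B\|$, so that minimizers exist.

**Theorem 4.** *Every dyadic Cauchy estimator has swamping factor 4 and breakdown factor 5.*

*Proof.* Let $\widehat B$ be a minimizer at $\overline Y\in\mathcal Y_M(Y)$, and choose $j\ge0$ with $M\le2^j<2M$. Set $\tau=e_{[2^j]}$. Let $I$ be the set of unchanged observations with residual norm at most $\tau$. Then

$$N-\operatorname{card}I\le M+2^j-1<2^{j+1}.$$

Compare $\widehat B$ with $B'=Q_I\widehat B$. Lemma 1(a) gives $\|\widehat B-B'\|\le\kappa(\|Y\|+\tau\sqrt N)$. Hence the residuals of $B'$ satisfy

$$e'_{[2^i]}\le C\,(1+e_{[2^i]})\quad\text{for }i\le j,$$

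where $C$ depends only on $X$ and $Y$. So each summand of $s$ with $i\le j$ increases by at most a constant. By Lemma 1(b), the residuals of $B'$ on $I$ are the $y_n$. Thus $e'_{[2^i]}\le\|Y\|$ for $i>j$.

Since $s(\widehat B)\le s(B')$, it follows that $\log(1+e_{[2^{j+1}]}^2)$ is bounded independently of $\overline Y$. Because $2^{j+1}<4M$, the swamping factor is 4. Lemma 2 gives the breakdown factor 5. □

### 5.3 Coincidence of the bounds

Theorems 1 and 2 carry over to $p>1$. Indeed, on samples with $p-1$ zero columns, the first column of an estimator is a univariate estimator of the same type with the same factors. Combining (1) with Theorems 1 to 4 provides the following result for every $p$.

**Theorem 5.**

*(a) For every design, every sample $Y$ and every $L\ne0$,*

$$\varepsilon^*(L\widehat B^{(1)},Y)=\frac1N\left\lfloor\frac{d_L+1}2\right\rfloor.$$

*(b) Let $c\ge2$ and $0<w<\infty$. Every design admits a translation equivariant estimator with breakdown factor $c$ and swamping factor $w$ if and only if $w\ge w^*(c-1)$.*

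*(c) Every design admits a minimum criterion estimator with breakdown factor $c$ if and only if $c\ge5$.*

## 6 Example: A Calibration Line with Blanks

Consider $y_n=\beta_0+\beta_1\xi_n+e_n$ with $N=3m$ and $m\ge3$. There are $m$ blanks with $\xi_n=0$, and the other $2m$ values $\xi_n$ are nonzero and pairwise different. Then $d_L=3m-1$ for the intercept and $d_L=2m$ for the slope. By Theorem 5(a), the single line $\widehat B^{(1)}$ has breakdown point $\lfloor N/2\rfloor/N$ for the intercept and $1/3$ for the slope. We compare this with two known estimators at the sample $y_n=\xi_n^2$.

The least trimmed squares estimator tuned to the intercept retains $h=\lfloor N/2\rfloor+1$ observations. Move $h-m$ observations which are not blanks onto a steep line through the origin. This is then the only line fitting $h$ observations exactly. Hence the breakdown point for the slope is at most $(h-m)/N$, which is about $1/6$.

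The Cauchy M-estimator minimizes $\sum_n\log(1+e_{[n]}^2)$. Replace $m+2$ observations which are not blanks by $t+t^m\xi_n$, and let $t\to\infty$. The line with intercept $t$ and slope $t^m$ has the criterion value

$$2\big((m-2)m+m\big)\log t+O(1).$$

Now consider lines with bounded intercept.

- If $|\beta_1-t^m|\ge t^m/2$, the outliers alone contribute at least $2(m+2)m\log t-O(1)$.
- Otherwise, the $m-2$ unchanged observations with $\xi_n\neq0$ have residuals of order $t^m$. By (2), at least $m+1$ outliers have residuals of order at least $t$. This gives at least $2\big((m-2)m+m+1\big)\log t-O(1)$.

Both values are eventually larger, so the estimated intercept is unbounded. Its breakdown point is at most $(m+2)/N$, which is about $1/3$ instead of $1/2$. Thus the optimality of the Cauchy M-estimator for the whole parameter does not extend to linear aspects.
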